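# Optimal Queue Lengths for Learning to Schedule in Parallel-Server Queues: From log T to log* T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Vojnović schedule jobs with unknown bilinear rewards so that regret is $\tilde O(\sqrt T)$ and mean queue length is $O(\sqrt T)$. We determine how far the queue length can be reduced. We allow any job size distribution with a finite moment of order above one, and any information about job sizes. From these we define an explicit function $\ell(T)$. Suppose that slots without arrivals are possible and that the capacity constraints cost some reward. Then every policy with regret at most $T^{1-\epsilon}$ has mean queue length $\Omega(\ell(T))$, even if it knows all parameters. For almost all arrival rates, a learning algorithm attains $O(\ell(T))$, with regret $\tilde O(d^2\sqrt T)$ when sizes have finite variance. In the original model, with hidden geometric sizes, the optimal order is $\log T$. It is $\log\log T$ if the same sizes are visible, and $\log^*T$ for visible Pareto sizes. No job model in our class does better than $\log^*T$.

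**Index Terms:** Scheduling, queueing, reward maximization, online learning, lower bounds.

## I. Introduction

A scheduler that earns a reward for each unit of service wants its best servers to stay busy. Since arrivals are random, it must keep some jobs waiting for them. This paper asks how many.

In the model of Kim and Vojnović [1], jobs have geometric sizes, and the mean reward of a service unit is an unknown bilinear function of $d$-dimensional job and server features. Over $T$ slots, their algorithm has regret $\tilde O((\sqrt I+d^2)\sqrt T+1/\delta)$ and mean queue length $O(\sqrt{IT}+1/\delta)$. Here $I$ is the number of job classes and $\delta$ is the spare capacity. Work on utility–delay tradeoffs [2], [3] suggests that a logarithmic queue is the most one could hope for.

However, the model of [1] pays rewards per unit of *work* and charges holding costs per *job*. One job that is known to be long protects a server as well as many short ones do. This cannot be exploited when sizes are hidden and memoryless. But job sizes in the cluster trace used in [1] are strongly skewed, and schedulers often have size estimates. We find the optimal queue length in all of these settings, and it can be far below logarithmic.

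### A. Summary of Contributions

- We define a function $\ell(T)$ of the size distribution and the available size information. We prove a queue length lower bound $\Omega(\ell(T))$ that holds for each congested instance separately (Theorem 2).
- We give an algorithm with queue length $O(\ell(T))$ for all arrival rates outside finitely many hyperplanes. It knows neither the rewards nor the arrival rates (Theorem 1).
- We evaluate $\ell(T)$ for standard distributions (Proposition 4). The resulting optimal orders are below, with the model of [1] in bold.

| Job sizes | Sizes hidden | Sizes visible on arrival |
|---|---|---|
| Bounded | $\log T$ | $\log T$ |
| Weibull, shape $\alpha>1$ | $\log T$ | $(\log T)^{1-1/\alpha}$ |
| Geometric | $\boldsymbol{\log T}$ | $\log\log T$ |
| Weibull, shape $\alpha<1$ | $\log T/\log\log T$ | $\log\log\log T$ |
| Pareto, index $\alpha>1$ | $\log\log T$ | $\log^*T$ |

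Here $\log^*T$ is the number of times the logarithm must be applied to bring $T$ below one.

### B. Related Work

Neely [2] obtained the optimal logarithmic utility–delay tradeoff for flow control, by steering each queue's drift according to a threshold. Huang and Neely [4] obtained a squared-logarithmic tradeoff with quadratic Lyapunov functions. Spencer, Sudan and Xu [3] found the logarithmic law for online admission control with memoryless service. They also showed that knowledge of future arrivals and services removes it. In these models, waiting units are interchangeable. Our policies have no knowledge of future arrivals, and they pass the logarithmic barrier by choosing *which* jobs wait. The first of our waiting areas, the buffer, uses the drift steering of [2].

For unknown rewards, Hsu et al. [5] introduced the assignment rule on which [1] builds. Fu and Modiano [6] and van Kempen et al. [7] obtained instance-dependent polylogarithmic regret in related routing models. As in [7], we route according to bases of a linear program. Yang, Varma and Ying [8] established a polynomial regret–queue length tradeoff for pricing. These works do not study how the tradeoff depends on job sizes. Our reward estimation is the rarely switching method of Abbasi-Yadkori, Pál and Szepesvári [9].

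Storing work in long jobs is the mechanism behind the heavy-traffic performance of shortest-remaining-time scheduling [10]. Our lower bound counts jobs through the work held below each of a range of thresholds. That idea comes from the work integral identity of Scully, Grosof and Harchol-Balter [11], whose model also allows general size information. To our knowledge, the function $\ell$ and the sublogarithmic laws in the table are new.

### C. Organization of the Paper

Section II defines the model. Section III gives the algorithm and both bounds. Section IV evaluates them, and Section V concludes. Proofs are in the appendix.

## II. Problem Formulation

### A. System Assumptions

There are job classes $i\in\mathcal I$ and server classes $j\in\mathcal J$. Class $j$ has $n_j$ servers, and $n=\sum_jn_j$. The system starts empty. Independently in each slot, at most one job arrives, and it is of class $i$ with probability $\lambda_i>0$. Write $\lambda=\sum_i\lambda_i$.

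A job needs $S\in\{1,2,\dots\}$ units of service, where $\mathbb ES=1/\mu$ and $\mathbb ES^p<\infty$ for some $p>1$. Put $\rho_i=\lambda_i/\mu$ and assume $\delta=n-\sum_i\rho_i>0$.

A server performs at most one unit per slot, and a job may be served in its arrival slot. Policies may randomize, preempt, migrate jobs, and use several servers on one job.

A unit of class $i$ performed by class $j$ yields an observed reward with mean
$$r_{ij}=u_i^\top\Theta v_j=z_{ij}^\top\theta$$
and independent 1-sub-Gaussian noise. The vectors $z_{ij}=\mathrm{vec}(u_iv_j^\top)\in\mathbb R^{d^2}$ are known, $\theta=\mathrm{vec}(\Theta)$ is unknown, and all have norm at most one.

A *job model* consists of $S$ and a filtration $(\mathcal G_a)_{a\ge0}$ for which $S$ is a stopping time. After a job has received $a$ units, the scheduler knows $\mathcal G_a$. Jobs are independent copies of this model, independent of arrival times, classes and noise. The scheduler knows the job model.

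Sizes are *hidden* if only completion is observed, and *visible* if $S$ is $\mathcal G_0$-measurable. The model of [1] has hidden geometric sizes.

### B. Regret and Holding Costs

The oracle value is
$$r^*=\max\Big\{\sum_{i,j}r_{ij}x_{ij}:\ \sum_jx_{ij}=\rho_i,\ \ \sum_ix_{ij}\le n_j,\ \ x\ge0\Big\}.\tag{1}$$
The regret $R(T)$ is $r^*T$ minus the expected reward of the units performed in slots $1,\dots,T$.

Let $Q(t)$ be the number of jobs present in slot $t$, including the new arrival, and let $\bar Q(T)=T^{-1}\sum_{t\le T}\mathbb EQ(t)$. A holding cost with fixed positive class weights is within constant factors of $Q(t)$, so our bounds also apply to holding costs.

### C. Additional Assumptions and Notation

*a) Loads.* An instance is *congested* if $r^*<\sum_i\rho_i\max_jr_{ij}$. The load vector $\rho=(\rho_i)$ is *generic* if
$$\Delta(\rho):=\min_{(\mathcal A,\mathcal B)\ne(\emptyset,\emptyset)}\Big|\sum_{i\in\mathcal A}\rho_i-\sum_{j\in\mathcal B}n_j\Big|>0,$$
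where $\mathcal A\subseteq\mathcal I$ and $\mathcal B\subseteq\mathcal J$. Genericity does not involve the rewards.

*b) Cover.* The *cover* of an unfinished job that has received $a$ units is
$$\pi_a=-\log\mathbb E\big[e^{-(S-a)}\mid\mathcal G_a\big]\ge1.$$
For visible sizes, it is the remaining size.

Given the scheduler's history $\mathcal F$, the jobs present are independent, and each is conditioned only on its own observations. This follows by induction, since each observation about sizes concerns one job, selected using earlier observations.

Suppose that an $\mathcal F$-measurable set of jobs has total cover $P$ and remaining work $W$. Then $\mathbb E[e^{-W}\mid\mathcal F]=e^{-P}$, and Jensen's inequality gives
$$\mathbb E[e^{-\nu W}\mid\mathcal F]\le e^{-\nu P}\quad(0<\nu\le1),\qquad \mathbb E[e^{-\nu W}\mid\mathcal F]\ge e^{-\nu P}\quad(\nu\ge1).\tag{2}$$

*c) The function $\ell$.* Let $\Pi=\max_{a<S}\pi_a$ be the largest cover that a job attains. For $w\ge0$, define
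$$\sigma(w)=\sup\{x:\mathbb P(\Pi\ge x)\ge e^{-w}\},\qquad f(w)=w+\sigma(w).$$
With $f^k$ denoting the $k$-th iterate, set
$$\ell(T)=\min\{k:f^k(0)\ge\log T\}.$$
The function $\sigma$ is finite, nondecreasing and at least one. Hence $\ell(T)\to\infty$ and $\ell(T)\le\lceil\log T\rceil$. Also,
$$\mathbb P(\Pi>\sigma(w))\le e^{-w}\le\mathbb P(\Pi\ge\sigma(w)).\tag{3}$$

Unless stated otherwise, constants depend only on the arrival rates, the server counts, the job model and $p$.

## III. Algorithm and Theoretical Guarantees

### A. Algorithm

Each job is sent on arrival to one server and stays there. A server keeps a *stack* of ordinary jobs, a *buffer* of at most $N$ jobs, and $m$ *reserve levels* of at most two jobs each. Higher levels hold rarer jobs with larger cover.

*1) Initialization.* For the first $t_0=\lceil\log^2T\rceil$ slots, and again after slot $T$, put each arrival on the stack of a uniformly random server. Let $\hat\rho_i$ be the number of class-$i$ arrivals in the first $t_0$ slots, divided by $\mu t_0$. If $\Delta(\hat\rho)=0$ or $\sum_i\hat\rho_i\ge n$, keep routing uniformly.

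Otherwise, set $\eta=\Delta(\hat\rho)/(6n)\le1/6$. Let $A\ge2$ be the least integer for which $\nu=2/A$ satisfies
$$e^\nu\big[1-\mu(1+\eta)(1-\mathbb Ee^{-\nu S})\big]\le1-\eta/A.\tag{4}$$
Such an $A$ exists because the left side is $1-\eta\nu+o(\nu)$, uniformly in $\eta$. Set
$$N=\Big\lceil A\log\frac{20A^2}{\mu\eta}\Big\rceil,\qquad m=A\,\ell(T),\qquad w_1=0,\qquad w_{k+1}=w_k+\frac{\sigma(w_k)}A.$$
Since $\sigma$ is nondecreasing, $A$ steps of this recursion go at least as far as one step of $f$. Thus $w_{m+1}\ge\log T$.

*2) Expected allocation.* Slots $t_0+1,\dots,T$ are divided into epochs, each with fixed reward indices $\tilde r$. At the start of an epoch, find an optimal basis of (1) with $(\tilde r,\hat\rho)$ in place of $(r,\rho)$. A server is *tight* if the slack variable of its class is nonbasic.

In each slot, a tight server is *open* if its buffer holds fewer than $N$ jobs. Its *target* is $1+2\eta$ if it is open, and $1-2\eta$ otherwise. Replace the capacity of each tight class by the sum of its servers' targets. Let $x(t)$ be the solution for the same basis with these capacities. Lemma 5 shows that it is feasible.

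*3) Randomized assignment.* Send a class-$i$ arrival to class $j$ with probability $x_{ij}(t)/\hat\rho_i$. Within a tight class, choose a server with probability proportional to its target. Within any other class, choose uniformly.

At an open server, the job joins the buffer with probability $4\eta/(1+2\eta)\le1/2$. Every other job goes on top of the stack. There it receives label $k\in\{1,\dots,m\}$ with probability $1/(2k(k+1))$, and otherwise remains unlabelled.

*4) Service and promotion.* A server works on the top job of its stack. If the stack is empty, it serves a buffer job. If both are empty, it serves the oldest job of its lowest nonempty level.

A job in a level is *fresh* if it has not been served since entering that level. A stack job with label $k$ is inspected on arrival and after each unit that leaves it unfinished. It moves to level $k$ if its cover is at least $\sigma(w_k)$ and that level has no fresh job. Each level therefore holds at most one fresh job and one other job.

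*5) Bilinear bandit strategy.* An unlabelled stack job is served in its arrival slot. During the epochs, we use only these first rewards as samples. Let $\Lambda$ be the identity plus the sum of $zz^\top$ over the samples, and let $\hat\theta$ be the corresponding ridge estimate.

A new epoch starts when $\det\Lambda$ has more than doubled since the current epoch began. Its index $\tilde r_{ij}$ is the projection onto $[-1,1]$ of
$$z_{ij}^\top\hat\theta+\beta\|z_{ij}\|_{\Lambda^{-1}},\qquad\beta=1+\sqrt{(d^2+2)\log(1+T)}.$$

### B. Regret and Queue Length Bounds

**Theorem 1 (Upper bound).** *Suppose that the loads are generic. For all sufficiently large $T$, uniformly over $\Theta$ and the features, the algorithm satisfies*
$$\sup_{t\ge1}\mathbb EQ(t)\le C\,\ell(T),\qquad R(T)\le\frac{C_0}{\mu}\,d^2\sqrt T\log T+Cd^2\,T^{1/p}\log^2T,$$
*where $C_0$ is an absolute constant.*

The proof is in Appendix A. For geometric sizes, we may take any $p>2$. The algorithm then keeps the $\tilde O(d^2\sqrt T)$ regret of [1] and reduces the queue length from order $\sqrt T$ to order $\log T$.

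**Theorem 2 (Lower bound).** *Fix a congested instance with $\lambda<1$, and fix $\epsilon>0$. There is $c>0$, depending on the instance and $\epsilon$, such that for all sufficiently large $T$, every policy satisfies*
$$R(T)\le T^{1-\epsilon}\quad\Longrightarrow\quad\bar Q(T)\ge c\,\ell(T).$$
*The policy may know $T$, $\Theta$ and the arrival rates.*

The proof is in Appendix B. Together, the theorems give the following.

**Corollary 3 (Optimal queue length).** *Consider a congested instance with generic loads and $\lambda<1$, and let $0<\epsilon<\min\{1/2,\,1-1/p\}$. The infimum of $\bar Q(T)$ over policies with $R(T)\le T^{1-\epsilon}$ is $\Theta(\ell(T))$. The same holds for $\sup_t\mathbb EQ(t)$.*

The smallest example has one job class, two servers with mean rewards $0$ and $-1$, and $1<\rho_1<\min\{2,1/\mu\}$.

**Remark (Reward accounting).** When several servers pick the same job, [1] credits all of them, even if the job needed fewer units. We credit only the units performed. The two conventions agree for our algorithm. If all mean rewards are nonpositive, as in the example, the regret of [1] is at least ours. Theorem 2 then holds under either convention.

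## IV. Examples

We use the Weibull tail $\mathbb P(S>a)=e^{-ba^\alpha}$ and the Pareto tail $\mathbb P(S>a)=(1+ba)^{-\alpha}$, for integers $a\ge0$ and a constant $b>0$. The Weibull case $\alpha=1$ is geometric.

**Proposition 4.** *For every job model, $\ell(T)=\Omega(\log^*T)$ and $\ell(T)=O(\log T)$. For the models in the table of Section I, $\ell(T)$ has the order shown. The visible column also applies when each job arrives with a size estimate that is correct within a fixed factor.*

The proof is in Appendix C. The recursion behind these rates has a simple interpretation. If the lower levels are exhausted only a fraction $e^{-w}$ of the time, the next level is rarely used. It can therefore wait for a job so rare that its cover is about $\sigma(w)$. Adding that job changes the exponent from $w$ to about $w+\sigma(w)$.

For hidden geometric sizes, each job adds a constant to the exponent. For visible geometric sizes, each job multiplies it by a constant. For visible Pareto sizes, each job exponentiates it.

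## V. Conclusion

For generic congested instances with $\lambda<1$, the queue length needed for near-optimal reward is $\Theta(\ell(T))$. Learning the rewards and arrival rates does not change this order. Hidden geometric sizes are a worst case, and size information or heavy tails can reduce the queue as far as $\log^*T$.

The upper bound has two limitations. Its constants deteriorate as $\Delta(\rho)\to0$, whereas [1] also covers non-generic loads. It controls the number of waiting jobs, and hence mean delay, but the few reserve jobs may wait a long time.

## Appendix

### A. Proof of Theorem 1

#### 1) Proof outline

Genericity lets us adjust the load of each tight server separately while using only optimal assignments (Lemma 5). Every stack is underloaded, which gives the queue length bound (Lemma 6). The main step shows that a tight server idles for only $O(1)$ expected slots per epoch (Lemma 7). Duality then converts idleness into regret.

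#### 2) Proof of the theorem

Write $\Delta=\Delta(\rho)$ and $\eta_0=\Delta/(12n)$. Let $E$ be the event
$$\sum_i|\hat\rho_i-\rho_i|\le\frac{\Delta^2}{48n}.$$
By Hoeffding's inequality, $\mathbb P(E^c)\le T^{-2}$ for large $T$. Since $\Delta\le\min\{\delta,\min_i\rho_i\}$, on $E$ we have
$$\sum_i\hat\rho_i<n,\qquad\eta_0\le\eta\le\delta/n,\qquad|\rho_i/\hat\rho_i-1|\le\eta/2.\tag{5}$$
In particular, $A$ and $N$ are bounded by constants on $E$.

For the analysis up to slot $T$, discard all arrivals after slot $t_0$ on $E^c$. This changes $\mathbb EQ(t)$ and $R(T)$ by $O(1/T)$. All statements about epochs refer to $E$.

Let $\mathcal F_t$ be the scheduler's history before slot $t$. Let $\mathcal H_t$ also include the complete hidden data of all jobs that arrived before slot $t$. The hidden data of a new job are independent of $\mathcal H_t$, and of its class, destination and label.

**Lemma 5.** *The allocation $x(t)$ is feasible. On $E$, the following hold during the epochs, conditionally on $\mathcal H_t$.*

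1. *Each stack receives a job with probability at most $\mu(1-\eta)$.*
2. *The stack of a tight server receives a job with probability at least $\mu/2$.*
3. *An open server receives a job with probability at least $\mu(1+\eta)$.*

*Each epoch has dual variables with $\psi_i+\phi_j\ge\tilde r_{ij}$, with equality on every pair used. They satisfy $0\le\phi_j\le2$, and $\phi_j=0$ unless class $j$ is tight.*

*Proof.* Add a dummy job class with reward zero that absorbs the spare capacity. The program becomes a transportation problem, whose bases are spanning trees.

Deleting a tree edge leaves a component $(\mathcal A,\mathcal B)$ that does not contain the dummy. The flow on that edge is $\pm(\sum_{\mathcal A}\hat\rho_i-\sum_{\mathcal B}n_j)$. Every basic variable is therefore at least $\Delta(\hat\rho)=6n\eta$. The targets change each by at most $2n\eta$, so all remain at least $4n\eta$.

If the true loads were $\hat\rho$, a non-tight server would receive load at most $1-4\eta$. A tight stack would receive $1-2\eta$, and an open server would receive $1+2\eta$ in total. By (5), the actual loads differ from these by factors in $[1-\eta/2,1+\eta/2]$. Claims 1–3 follow because $\eta\le1/6$.

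Take the dual solution of the optimal basis, with the dummy's variable equal to zero. Some class is adjacent to the dummy and has $\phi_j=0$, so $\psi_i\ge-1$ for every $i$. Each tight class has a tree edge to a real job class, so $\phi_j=\tilde r_{ij}-\psi_i\le2$. ∎

**Lemma 6.** *Suppose that, from some slot on, a stack receives a job with conditional probability at most $\mu(1-\eta')$ per slot, where $\eta'>0$. The jobs entering from that slot on satisfy the following.*

1. *Each stays in the stack for at most $1/(\mu\eta')$ slots in conditional expectation, given the past and its entry.*
2. *Their expected number in the stack in any slot is at most $1/\eta'$.*
3. *The maximum over $T$ slots of their work in the stack has expectation $O(T^{1/p}\log T/\eta')$.*

*Proof.* By adding dummy arrivals, dominate the work entering in slot $t$ by i.i.d. variables $X_t$. Each equals a copy of $S$ with probability $\mu(1-\eta')$ and is zero otherwise. Let
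$$D_u=\min\{k\ge1:X_u+\dots+X_{u+k-1}\le k\}.$$
While a job that entered in slot $u$ is in the stack, only it and later entrants are served. It therefore stays at most $D_u$ slots.

The walk with steps $X_t-1$ has drift $-\eta'$ and decreases by at most one per step. Wald's identity gives
$$\mathbb E[D_u\mid X_u=x]=1+(x-1)/\eta'\le x/\eta'\qquad(x\ge1).$$
This proves claim 1. Summing $\mathbb P(X_u>0,\ D_u>t-u)$ over $u\le t$ proves claim 2.

For claim 3, put $b=T^{1/p}$. By Lindley's recursion, the stack work is at most the largest interval sum of $\min\{X_t,b\}-1$, plus $\sum_t(X_t-b)_+$. The last sum has mean at most $T\,\mathbb ES^p/b^{p-1}=O(b)$. By convexity,
$$\mathbb E\exp\Big(\frac{\eta'}b\big(\min\{X_t,b\}-1\big)\Big)\le\exp\Big(\frac{(1-\eta')(e^{\eta'}-1)-\eta'}b\Big)\le1.$$
There are at most $(T+1)^2$ intervals. By Jensen's inequality, the largest interval sum has mean at most $(2b/\eta')\log(T+1)$. ∎

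**Queue length.** Lemma 6 applies from the first slot with $\eta'=\eta_0$. Each server holds at most $N+2m=O(\ell(T))$ jobs outside its stack. Hence $\mathbb EQ(t)=O(\ell(T))$ for $t\le T$. Arrivals after slot $T$ add $O(1)$, by the same lemma with $\eta'=\delta/n$.

Let $W_s(t)$ be the remaining work at server $s$ before slot $t$. The work outside the stack is at most $(N+2m)b+\sum_{\rm jobs}(S-b)_+$, where $b=T^{1/p}$. Therefore
$$\mathbb E\max_{t\le T+1}W_s(t)=O(T^{1/p}\log T).\tag{6}$$

**Lemma 7.** *Suppose that a server is tight in an epoch $[\tau,\tau')$. Given $\mathcal F_\tau$, its expected number of idle slots in that epoch is at most $3A/\eta$.*

*Proof.* All expectations are conditional on $\mathcal F_\tau$. Let $W(t)$ be the server's remaining work before slot $t$, and let $W_{\ge k}(t)$ be the part in levels $k,\dots,m$. Define
$$Z_0(t)=e^{-\nu W(t)},\qquad Z_k(t)=e^{-\nu W_{\ge k}(t)}\quad(1\le k\le m+1),\qquad a_k=\mathbb E\sum_{t=\tau}^{\tau'-1}Z_k(t).$$
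An idle slot has $Z_0(t)=1$, so it suffices to bound $a_0$. Note that $a_{m+1}\le T$.

*Step 1: the buffer.* If work $X$ arrives in slot $t$, then $W(t+1)\ge W(t)+X-1$. When the server is open, Lemma 5 and (4) give
$$\mathbb E[Z_0(t+1)\mid\mathcal H_t]\le(1-\eta/A)Z_0(t).$$
Otherwise the buffer holds at least $N$ units, so $Z_0(t+1)\le3e^{-\nu N}Z_1(t)$. Adding these two bounds and summing over the epoch yields
$$\frac\eta A\,a_0\le1+3e^{-\nu N}a_1.\tag{7}$$

*Step 2: refilling a level.* For $u\in[\tau,\tau')$, let $L_k(u)$ count the times $t\in[u,\tau')$ with both of these properties:

- level $k$ has no fresh job at the start of slot $t$;
- no job in levels $k,\dots,m$ is served in slots $u,\dots,t-1$.

We claim that
$$\mathbb E[L_k(u)\mid\mathcal H_u]\le H_k:=\frac{4k(k+1)e^{w_k}}{\mu\eta}.\tag{8}$$

Starting at $u$, run consecutive trials, stopping at the end of the epoch. A trial waits for the next stack arrival and ends with the slot in which that job leaves the stack. By Lemmas 5 and 6, its conditional mean length is at most $2/\mu+1/(\mu\eta)\le2/(\mu\eta)$.

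A trial succeeds if its job has label $k$ and $\Pi\ge\sigma(w_k)$. By (3), a new stack job has these properties with probability at least $e^{-w_k}/(2k(k+1))$, independently of the past. The expected number of trials begun, up to the first success, is thus at most $2k(k+1)e^{w_k}$. Whether a trial is begun is known at its start, so their expected total length is at most $H_k$.

During a completed successful trial, the job either enters level $k$ or finds a fresh job already there. Freshness is lost only through service. Hence no time after that trial is counted by $L_k(u)$, which proves (8).

*Step 3: a recursion over levels.* We show that
$$a_k\le e^{-2(w_{k+1}-w_k)}a_{k+1}+H_k(1+a_0),\qquad1\le k\le m.\tag{9}$$

First suppose that level $k$ has a fresh job at time $t$. This event, and the event that $t$ is in the epoch, belong to $\mathcal F_t$. The fresh job has cover at least $\sigma(w_k)$ and is conditionally independent of the jobs in higher levels. By (2),
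$$\mathbb E[Z_k(t)\mid\mathcal F_t]\le e^{-\nu\sigma(w_k)}\,\mathbb E[Z_{k+1}(t)\mid\mathcal F_t].$$
Since $\nu\sigma(w_k)=2(w_{k+1}-w_k)$, these times contribute at most the first term of (9).

For any other time $t$ in the epoch, let $u$ be the last time in $(\tau,t]$ such that a job in levels $k,\dots,m$ was served in slot $u-1$. If there is none, put $u=\tau$. Then $Z_k(t)\le Z_k(u)$, and $t$ is counted by $L_k(u)$.

If $u>\tau$, the priority rule implies that all work at time $u$ lies in levels $k,\dots,m$. Thus $Z_k(u)=Z_0(u)$. The sum of $Z_k(t)$ over these remaining times is therefore at most
$$L_k(\tau)+\sum_{\tau<u<\tau'}Z_0(u)L_k(u).$$
Since $Z_0(u)$ is $\mathcal H_u$-measurable, (8) bounds its expectation by $H_k(1+a_0)$. This proves (9).

*Step 4: solving the recursion.* Multiply (9) by $e^{-2w_k}$ and sum over $k$. Using $w_k\ge(k-1)/A$ and $w_{m+1}\ge\log T$, we get
$$a_1\le1+\frac{4(1+a_0)}{\mu\eta}\sum_{k\ge1}k(k+1)e^{-(k-1)/A}\le\frac{65A^3}{\mu\eta}(1+a_0),$$
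because the series equals $2(1-e^{-1/A})^{-3}\le16A^3$.

The choice of $N$ gives $e^{-\nu N}\le\mu^2\eta^2/(400A^4)$. Substituting in (7),
$$\frac\eta A\,a_0\le1+\frac\eta{2A}(1+a_0).$$
Hence $a_0\le2A/\eta+1\le3A/\eta$. ∎

**Regret.** We use three facts about ridge regression with 1-sub-Gaussian noise, vectors of norm at most one, and at most $T$ adaptively chosen samples in dimension $d^2$ [9, Theorem 2 and Lemmas 10–12].

- With probability at least $1-1/T$, the bound $\|\hat\theta-\theta\|_\Lambda\le\beta$ holds at all times.
- We have $\det\Lambda\le(1+T)^{d^2}$. The sum of $\|z\|^2_{\Lambda^{-1}}$ over the samples, each evaluated before its update, is at most $2d^2\log(1+T)$.
- If $\Lambda'\succeq\Lambda\succ0$ and $\det\Lambda'\le2\det\Lambda$, then $\|z\|_{\Lambda^{-1}}\le\sqrt2\,\|z\|_{\Lambda'^{-1}}$.

There are thus at most $K=1+d^2\log_2(1+T)$ epochs. On the confidence event,
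$$0\le\tilde r_{ij}-r_{ij}\le2\sqrt2\,\beta\|z_{ij}\|_{\Lambda^{-1}},$$
where $\Lambda$ is the current matrix.

Below, sums over jobs range over arrivals during the epochs. Each job carries its assigned pair $(i,j)$ and the index in force on its arrival. Given the past and this pair, its size has mean $1/\mu$, and it yields a sample with probability at least $1/4$. By Cauchy–Schwarz,
$$\mathbb E\sum_{\rm jobs}S(\tilde r_{ij}-r_{ij})\le\frac1\mu\Big(8\sqrt2\,\beta\sqrt{2Td^2\log(1+T)}+2\Big)\le\frac{C_0}\mu d^2\sqrt T\log T.\tag{10}$$

Let $X_s(t)$ be the work sent to server $s$ in slot $t$, and let $\phi_s(t)$ be the current dual variable of its class. Every pair used has $\tilde r_{ij}=\psi_i+\phi_j$. The $\psi$ part has conditional mean $\sum_i\rho_i\psi_i$ per slot.

On the confidence event, weak duality gives $\sum_i\rho_i\psi_i+\sum_s\phi_s(t)\ge r^*$. Off that event, the same sum is at least $r^*-2n$. Consequently,
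$$\mathbb E\sum_{\rm jobs}S\tilde r_{ij}\ge r^*T-O(t_0)-\mathbb E\sum_{t,s}\phi_s(t)\big(1-X_s(t)\big),\tag{11}$$
where $t$ ranges over the epochs.

Within an epoch $[\tau,\tau')$, conservation of work shows that $\sum_t(1-X_s(t))$ is at most $W_s(\tau)$ plus the server's idle time. Only tight servers contribute to (11), and their dual variables are constant within the epoch and lie in $[0,2]$. By (6) and Lemma 7, the last expectation in (11) is at most $O(KT^{1/p}\log T)$.

Finally, the expected reward collected differs from $\mathbb E\sum_{\rm jobs}Sr_{ij}$ by at most $O(t_0)+\sum_s\mathbb EW_s(T+1)$. Combining (6), (10) and (11) proves the regret bound. ∎

### B. Proof of Theorem 2

We may assume $\bar Q(T)\le\ell(T)\le\lceil\log T\rceil$, since otherwise there is nothing to prove. Constants in this proof may also depend on the rewards and $\epsilon$, but not on the policy.

*Step 1: small regret forces rare idleness.* Let $(\psi,\phi)$ be an optimal dual solution of (1). Thus
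$$\phi\ge0,\qquad\psi_i+\phi_j\ge r_{ij},\qquad r^*=\sum_i\rho_i\psi_i+\sum_jn_j\phi_j.$$
Congestion implies that $\phi_{j_0}>0$ for some $j_0$.

Let $U$ count the slots up to $T$ in which no unit is performed, and let $W$ be the work left after slot $T$. The expected class-$i$ work that arrives is $\rho_iT$, and class $j$ performs at most $n_j(T-U)$ units. Bounding each mean reward by $\psi_i+\phi_j$ gives
$$R(T)\ge\phi_{j_0}\mathbb EU-\|\psi\|_\infty\mathbb EW.\tag{12}$$

At most one job arrives per slot, so $\sum_{t\le T}Q(t)\ge Q(T)^2/2$. Hence $\mathbb EQ(T)\le\sqrt{2T\bar Q(T)}$. Also,
$$W\le bQ(T)+\sum_{\rm jobs}(S-b)_+$$
for every $b>0$. Taking $b=T^{1/(2p)}$ gives $\mathbb EW=O(T^{(p+1)/(2p)}\sqrt{\log T})$. By (12), for large $T$,
$$\mathbb EU\le T^{1-\kappa},\qquad\kappa=\tfrac12\min\Big\{\epsilon,\frac{p-1}{2p}\Big\}.\tag{13}$$

*Step 2: cover is needed at every scale.* Fix $0\le w\le\log T$. Call a job *small* if its lifetime maximum satisfies $\Pi\le\sigma(w)$. The scheduler need not know which jobs are small. Call a slot *bad* if no small job receives a unit in it, and declare all slots after $T$ bad.

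A bad slot up to $T$ either is counted by $U$ or contains a unit of a job that is not small. By (3), (13) and Hölder's inequality, the expected number of such slots is at most
$$T^{1-\kappa}+T\,\mathbb E[S;\Pi>\sigma(w)]\le T^{1-\kappa}+T\|S\|_p\,e^{-(1-1/p)w}\le CTe^{-\kappa w}.\tag{14}$$

Consider the jobs present in slot $t$, after the arrival, whose *current* cover is at most $\sigma(w)$. Let $P_t(w)$ be their total cover and $V_t$ their remaining work. This set is known to the scheduler, and it contains every small job present.

If nothing arrives in slots $t+1,\dots,t+V_t$, then at least one of the $V_t+1$ slots $t,\dots,t+V_t$ is bad, whatever the policy does. Future arrivals are independent of $V_t$. With $\vartheta=1-\log(1-\lambda)\ge1$, inequality (2) therefore gives
$$\sum_{k\ge0}e^{-k}\,\mathbb P(t+k\text{ is bad})\ge\mathbb E\big[e^{-V_t}(1-\lambda)^{V_t}\big]\ge\mathbb Ee^{-\vartheta P_t(w)}.$$

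Sum over $t\le T$. Each bad slot up to $T$ receives total weight at most two, and all later slots together receive weight less than one. Let $\tau$ be an independent uniform time in $\{1,\dots,T\}$. By (14),
$$\mathbb Ee^{-\vartheta P_\tau(w)}\le C'e^{-\kappa w}.$$

Put $M=\lceil2\vartheta/\kappa\rceil$. Markov's inequality gives
$$\mathbb P\big(P_\tau(w)<w/M\big)\le C'e^{-\kappa w/2}.$$
By a union bound, there is a constant integer $w_*\ge1$ such that, with probability at least $1/2$,
$$P_\tau(w)\ge w/M\qquad\text{for every integer }w\in[w_*,\log T].\tag{15}$$

*Step 3: counting jobs.* Suppose that (15) holds. Order the covers of the $q=Q(\tau)$ jobs present as $\pi_{(1)}\le\dots\le\pi_{(q)}$, and put
$$y_k=w_*+M\big(\pi_{(1)}+\dots+\pi_{(k)}\big),\qquad0\le k\le q.$$

If $y_k\le\log T$, apply (15) with $w=\lfloor y_k\rfloor$. It shows that the jobs of cover at most $\sigma(w)$ have total cover strictly greater than $\pi_{(1)}+\dots+\pi_{(k)}$. These jobs form an initial segment of the ordered list. Hence $k<q$ and $\pi_{(k+1)}\le\sigma(y_k)$. Since $\sigma$ is nondecreasing,
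$$y_{k+1}\le y_k+M\sigma(y_k)\le f^M(y_k).$$

There is therefore a first index $k\le q$ with $y_k>\log T$. As $y_0=w_*\le f^{w_*}(0)$, induction gives $f^{w_*+Mk}(0)>\log T$. Thus $\ell(T)\le w_*+Mq$.

This holds with probability at least $1/2$, so
$$\bar Q(T)=\mathbb EQ(\tau)\ge\frac{\ell(T)-w_*}{2M}.$$
Since $\ell(T)\to\infty$, the theorem follows. ∎

### C. Proof of Proposition 4

*Counting iterations.* The number of iterations of $f$ needed to reach $L=\log T$ depends on the growth of $\sigma$ as follows.

| Order of $\sigma(w)$ | $1$ | $\log w$ | $w^s$, $0<s<1$ | $w$ | $w^s$, $s>1$ | $e^{\Theta(w)}$ |
|---|---|---|---|---|---|---|
| Iterations | $L$ | $L/\log L$ | $L^{1-s}$ | $\log L$ | $\log\log L$ | $\log^*L$ |

In the first four cases, crossing $[w,2w]$ takes order $w/\sigma(w)$ steps, and we sum over dyadic intervals. In the fifth, each step multiplies $\log w$ by $s+o(1)$. In the last, each step is an exponentiation.

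*General bounds.* Jensen's inequality gives $\pi_a\le\mathbb E[S\mid\mathcal G_a]$. Doob's maximal inequality then gives $\mathbb P(\Pi\ge x)\le1/(\mu x)$. Hence $1\le\sigma(w)\le e^w/\mu$, which proves both bounds.

*Bounded sizes.* Here $\Pi$ is bounded under any information, so $\sigma$ is bounded.

*Visible sizes.* Here $\Pi=S$. Thus $\sigma(w)$ has order $w^{1/\alpha}$ for Weibull sizes and $e^{w/\alpha}$ for Pareto sizes.

If an estimate correct within a factor $C$ is available on arrival, then $S/C^2\le\pi_0\le\Pi\le C^2S$. The orders are unchanged.

*Hidden sizes.* Let $h_a=\mathbb P(S=a+1\mid S>a)$. Then $e^{-\pi_a}\ge h_a/e$. For Weibull sizes with $\alpha\ge1$, we have $h_a\ge h_0>0$, so $\sigma$ is bounded.

In the two remaining cases $h_a$ is nonincreasing, so also
$$e^{-\pi_a}\le h_a\sum_{k\ge1}e^{-k}\le h_a.$$
Therefore $\Pi=\log(1/h_{S-1})+O(1)$. The hazard $h_a$ has order $a^{\alpha-1}$ for Weibull sizes with $\alpha<1$, and order $1/a$ for Pareto sizes. Substituting the size quantiles gives $\sigma(w)=\Theta(\log w)$ and $\sigma(w)=\Theta(w)$, respectively. ∎
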